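\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}

\title{Spectral Invariance and Maximality of the Frequency Spectrum\\
of Quantum Neural Networks: A Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Quantum Neural Network (QNN) computes a finite Fourier series whose
frequencies are fixed by the data encoding. Holzer and Turkalj proved that the
attainable frequency spectra depend on the numbers $R$ of qubits and $L$ of
layers only through the area $RL$. They determined the maximal spectra, and
they showed that the optimal eigenvalue gaps of single-qubit encodings are
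unique. We give a short, self-contained proof of these results in full
generality. The main simplification concerns uniqueness, a form of Bachet's
weights problem. Their proof and the classical one both treat the gaps by
induction. We bound each gap directly, by counting the frequencies near the top
of the spectrum in two ways.
\end{abstract}

\section{Introduction}

Many models in Quantum Machine Learning are parameterised circuits in which
trainable gates alternate with gates that depend on the input. A univariate
\textbf{Quantum Neural Network (QNN)} with $R$ qubits and $L$ layers is a
function
\begin{equation}\label{eq:qnn}
 f(x)=\langle 0|U^\dagger(x)MU(x)|0\rangle,\qquad
 U(x)=W^{(L+1)}S_L(x)W^{(L)}\cdots S_1(x)W^{(1)} .
\end{equation}
All operators act on $(\C^2)^{\otimes R}$. The observable $M$ is Hermitian, the
$W^{(l)}$ are unitaries independent of $x\in\R$, and $S_l(x)=e^{-ixH_l}$ for a
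Hermitian \textbf{generator} $H_l$. Usually $S_l$ is a tensor product of smaller
gates, whose Hamiltonians are called \textbf{sub-generators}.

The function $f$ is a linear combination of waves $e^{-i\omega x}$ with $\omega$
in a finite set $\Omega$, the \textbf{frequency spectrum} \cite{GT,SSM}. To
obtain an expressive model, one may maximise the size $|\Omega|$, or else the
largest integer $K$ with
\[
 \Z_K:=\{-K,\dots,K\}\subseteq\Omega .
\]

\subsection{Related Work and Our Contribution}

Holzer and Turkalj \cite{HT} study both problems. We take as their main theorem
the invariance and maximality results announced in their title, namely Theorems
9, 11, 12 and 14 of \cite{HT}.
\begin{itemize}
\item \textbf{Invariance.} Redistributing the sub-generators over a circuit of
the same \textbf{area} $RL$ does not change $\Omega$.
\item \textbf{Maximality in $K$.} For $2$-dimensional sub-generators,
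$K\le(3^{RL}-1)/2$, with equality exactly when the eigenvalue gaps are
$1,3,\dots,3^{RL-1}$. If all encoding layers coincide, the same holds with
$2L+1$ in place of $3$ and $R$ in place of $RL$.
\item \textbf{Maximality in size.} For $2^q$-dimensional sub-generators, the
maximum of $|\Omega|$ is $(4^q-2^q+1)^{RL/q}$, and scaled Golomb rulers attain
it.
\end{itemize}

Several ingredients are older. That $\Omega$ is a sum of difference sets,
wherever the gates are placed, appears in \cite{GT,Caro}. The ternary encoding
is given in \cite{STJ,PS}, and Golomb rulers are used in \cite{PS,Kord}.

The step that needs an argument of its own is the equality case for $K$. Put
$\beta=2L+1$ and $T=(\beta^R-1)/2$. For real gaps $0\le z_1\le\dots\le z_R$ one
has to show that
\begin{equation}\label{eq:bachet}
 \Big\{\sum_{r=1}^R s_rz_r \ \Big|\ s_r\in\Z_L\Big\}=\Z_T
 \quad\Longrightarrow\quad z_r=\beta^{r-1}\ \text{ for all } r .
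\end{equation}
In \cite[Appendix B]{HT}, the digits are first shifted to be non-negative. Then
all sums are shown to be distinct and all gaps to be integers. Finally the gaps
are determined by induction, excluding at each stage a value that is too small
and a value that is too large.

For $L=1$, implication \eqref{eq:bachet} is the uniqueness of Bachet's weights
$1,3,9,\dots$ \cite[\S9.7]{HW}. The simplest earlier proof we know, and the
closest to ours, is the one presented by O'Shea \cite{OShea} following Park
\cite{Park}; its one-pan version goes back to Brown \cite{Brown}. After the same
shift, it establishes the recursion $z_r\le1+2(z_1+\dots+z_{r-1})$, deduces
$z_r\le3^{r-1}$ by induction, and compares the totals. The implication can also
be extracted from the classification of number systems and sum systems
\cite{dB,HLS}, which takes longer to prove.

We replace the recursion and the induction by a single count:
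\begin{equation}\label{eq:count}
 z_r\;=\;\#\{\omega\in\Omega\mid \omega>T-z_r\}\;\le\;\beta^{r-1}.
\end{equation}
The equality holds because $\Omega$ consists of consecutive integers. The
inequality holds because a frequency so close to the top has only $r-1$ free
digits. Table~\ref{tab} compares the three proofs.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & \cite{HT} & \cite{OShea} & \textbf{This paper}\\
\midrule
Gaps covered & real & integer & real\\
Values of $L$ covered & all & $1$ & all\\
\midrule
Shift of the digits & yes & yes & no\\
Distinctness of all sums & yes & no & no\\
Bound on $z_r$ uses the values of earlier gaps & yes & yes & no\\
Induction on $r$ & yes & yes & no\\
Comparison of largest elements & yes & yes & yes\\
\bottomrule
\end{tabular}
\caption{Scope and ingredients of three proofs of \eqref{eq:bachet}, as
written.}
\label{tab}
\end{table}

The inequality in \eqref{eq:count} adapts a folklore observation: an increasing
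positive sequence has at most $2^{n-1}$ subset sums below its $n$-th term (see
\cite{Sub} for a recent use). The closing comparison of totals is the one in
\cite{OShea}. Our contribution is to notice that these two steps already prove
\eqref{eq:bachet}.

The rest of the proof is shortened by routine means. Spectral projections
replace the sums over matrix entries in \cite{HT}, and one statement about
positional notation serves for every construction. We claim no new idea for
these parts. In particular, invariance remains a reordering of a finite sum, as
it is in \cite{Caro,HT}. None of the cited results is used in our proofs.

\subsection{Structure of the Paper}

Section~\ref{sec:not} fixes notation, Section~\ref{sec:fourier} gives the
formula for $\Omega$, and Section~\ref{sec:inv} derives invariance from it.
Sections~\ref{sec:two} and~\ref{sec:arb} state the maximality results, including
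for completeness the turnpike results of \cite{HT}. Section~\ref{sec:ex}
illustrates the count. Deferred proofs are in the appendices, and the central one
is that of Lemma~\ref{lem:count}.

\section{Notations}\label{sec:not}

The set of eigenvalues of $H$ is written $\sigma(H)$. For subsets of $\R$ we use
the \textbf{Minkowski sum} and the \textbf{difference set},
\[
 \sum_j X_j:=\Big\{\sum_j x_j\ \Big|\ x_j\in X_j\Big\},\qquad
 \Delta X:=\{x-y\mid x,y\in X\}.
\]
For $s\in\R^m$ we put $\varphi_\beta(s):=\sum_{j=1}^m s_j\beta^{j-1}$.

\begin{lemma}[Positional Notation]\label{lem:digits}
Let $a\ge0$ and $\beta\ge2a+1$ be integers. Then $\varphi_\beta$ is injective on
$\Z_a^m$. If $\beta=2a+1$, it maps $\Z_a^m$ onto $\Z_{(\beta^m-1)/2}$.
\end{lemma}

\begin{proof}
Adding $a$ to every $s_j$ turns $s$ into a string of ordinary base-$\beta$
digits and changes $\varphi_\beta(s)$ by a constant. This gives injectivity. For
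$\beta=2a+1$ we thus obtain $\beta^m$ distinct integers of modulus at most
$a\sum_j\beta^{j-1}=(\beta^m-1)/2$, and there are no others in that range.
\end{proof}

\section{QNNs as Fourier Series}\label{sec:fourier}

We use the conventions of \cite{HT}.

\begin{definition}[Shape, Sub-Generators and Spectrum]
The QNN \eqref{eq:qnn} has \textbf{shape} $(R,L)$ and \textbf{frequency
spectrum} $\Omega:=\Delta\sum_{l=1}^L\sigma(H_l)$. For $k=2^q$ with $q\mid R$,
it has \textbf{$k$-dimensional sub-generators} $H_{r,l}$ if these are Hermitian
$k\times k$ matrices and
\[
 S_l(x)=\bigotimes_{r=1}^{R/q}e^{-ixH_{r,l}}\qquad(l=1,\dots,L).
\]
It has \textbf{equal data encoding layers} if $H_{r,l}$ does not depend on $l$.
\end{definition}

Thus $\Omega$ lists the frequencies that the encoding allows. For particular
$W^{(l)}$ and $M$, some of their coefficients may vanish. The next theorem is
proved in Appendix~\ref{app:fourier}.

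\begin{theorem}[Formula for the Spectrum]\label{thm:fourier}
Every QNN has the form $f(x)=\sum_{\omega\in\Omega}c_\omega e^{-i\omega x}$ with
$c_\omega\in\C$. If it has sub-generators $H_{r,l}$, then
\begin{equation}\label{eq:sum}
 \Omega=\sum_{r,l}\Delta\sigma(H_{r,l}).
\end{equation}
\end{theorem}

\section{Spectral Invariance at Fixed Area}\label{sec:inv}

Fix $k=2^q$ and let $I(R,L):=\{1,\dots,R/q\}\times\{1,\dots,L\}$. As in
\cite{HT}, we identify QNNs that have the same shape and the same
sub-generators. A QNN of shape $(R,L)$ is then a family $(H_i)_{i\in I(R,L)}$ of
Hermitian $k\times k$ matrices.

\begin{theorem}[Spectral Invariance]\label{thm:inv}
Let $RL=R'L'$, and let $q$ divide $R$ and $R'$. For each bijection
$b\colon I(R',L')\to I(R,L)$, the map
$\mathcal B_b\colon(H_i)\mapsto(H_{b(i)})$ is a bijection from the QNNs of shape
$(R,L)$ to those of shape $(R',L')$, and it preserves $\Omega$. Hence, for fixed
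$k$, the attainable spectra and the maximal ones in either sense depend only on
the area.
\end{theorem}

\begin{proof}
The map $\mathcal B_b$ has inverse $\mathcal B_{b^{-1}}$, and it permutes the
summands of \eqref{eq:sum}. A bijection $b$ exists because both index sets have
$RL/q$ elements.
\end{proof}

\section{2-Dimensional Sub-Generators}\label{sec:two}

A Hermitian $2\times2$ matrix with eigenvalues $\lambda\ge\mu$ has \textbf{gap}
$z=\lambda-\mu$, and it contributes $\{-z,0,z\}$ to \eqref{eq:sum}. The gaps may
be any non-negative real numbers. By \eqref{eq:sum} we are free to list them in
non-decreasing order. Both theorems of this section are proved in
Appendix~\ref{app:two}.

\begin{theorem}[Maximal Spectrum for Equal Layers]\label{thm:equal}
Consider a QNN of shape $(R,L)$ with equal data encoding layers and
$2$-dimensional sub-generators with gaps $0\le z_1\le\dots\le z_R$. Put
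$\beta=2L+1$ and $T=(\beta^R-1)/2$. Then $|\Omega|\le\beta^R$ and $K\le T$, and
\[
 K=T\iff\Omega=\Z_T\iff z_r=\beta^{r-1}\text{ for all } r .
\]
In particular, $H_{r,l}=\beta^{r-1}H$ yields $\Omega=\Z_T$ for every $H$ with
gap $1$.
\end{theorem}

As in \cite{HT}, invariance removes the restriction on the layers.

\begin{theorem}[Maximal Spectrum for Arbitrary Layers]\label{thm:free}
Consider any QNN of shape $(R,L)$ with $2$-dimensional sub-generators, and put
$T=(3^{RL}-1)/2$. Then $|\Omega|\le3^{RL}$ and $K\le T$, and
\[
 K=T\iff\Omega=\Z_T\iff\text{the gaps are }1,3,\dots,3^{RL-1}
 \text{ in some order}.
\]
In particular, $H_{r,l}=3^{\,l-1+L(r-1)}H$ yields $\Omega=\Z_T$ for every $H$
with gap $1$.
\end{theorem}

\section{Sub-Generators of Arbitrary Dimension}\label{sec:arb}

Let $k=2^q$ with $q\mid R$, and let $m=RL/q$ be the number of sub-generators.
Given a Hermitian $k\times k$ matrix $H$ and $\beta\in\N$, we call the choice
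\[
 H_{r,l}=\beta^{\,l-1+L(r-1)}H
\]
the \textbf{base-$\beta$ encoding} of $H$. The proofs for this section are in
Appendix~\ref{app:arb}.

\subsection{Golomb Rulers}

\begin{definition}[Golomb Ruler]
A set $S$ of $k$ real numbers is a \textbf{Golomb ruler of order $k$} if its
$k(k-1)$ non-zero differences are distinct, that is, if $|\Delta S|=k^2-k+1$.
\end{definition}

\begin{theorem}[Spectrum of Maximal Size]\label{thm:golomb}
Among QNNs of shape $(R,L)$ with $k$-dimensional sub-generators,
\[
 \max|\Omega|=(4^q-2^q+1)^{RL/q}.
\]
Let $\sigma(H)\subseteq\Z+c$ for some $c\in\R$, let
$\ell=\max\sigma(H)-\min\sigma(H)$, and let $\beta\ge2\ell+1$ be an integer.
Then the base-$\beta$ encoding of $H$ attains the maximum if and only if
$\sigma(H)$ is a Golomb ruler of order $k$.
\end{theorem}

\subsection{The Relaxed Turnpike Problem}

\begin{definition}[Relaxed Turnpike Problem]
For a finite non-empty $S\subseteq\R$, let $K(S)$ be the largest integer with
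$\Z_{K(S)}\subseteq\Delta S$. A \textbf{solution of size $d$} of the relaxed
turnpike problem is a set that maximises $K(S)$ among all sets of $d$ integers.
\end{definition}

In number theory these sets are known as optimal unrestricted difference bases
\cite{Leech}. The following statement covers Theorems 17--19 of \cite{HT}.

\begin{theorem}[Turnpike Encodings]\label{thm:turnpike}
\leavevmode
\begin{itemize}
\item[(a)] Consecutive elements of a solution of size $d$ differ by at most
$\binom d2$. A solution is therefore found by searching the finitely many sets
of $d$ integers with this property and minimum $0$.
\item[(b)] A single-layer QNN with a $d$-dimensional generator $H$ has maximal
$K$ if and only if $\sigma(H)$ is a translate of a solution of size $d$.
\item[(c)] For any Hermitian $k\times k$ matrix $H$ and $\beta=2K(\sigma(H))+1$,
the base-$\beta$ encoding of $H$ satisfies $\Z_{(\beta^m-1)/2}\subseteq\Omega$.
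\end{itemize}
\end{theorem}

Translates are not mentioned in \cite[Theorem 18]{HT}. They must be allowed in
(b), since adding a real multiple of the identity to $H$ does not change
$\Omega$.

\section{A Numerical Example}\label{sec:ex}

Take $(R,L)=(3,1)$, so that $\beta=3$ and $T=13$. For the gaps $(1,3,9)$, the
frequencies above $T-z_r$ are $\{13\}$, $\{11,12,13\}$ and $\{5,\dots,13\}$ for
$r=1,2,3$. These sets have $1$, $3$ and $9$ elements, so \eqref{eq:count} is
tight.

The gaps $(1,4,8)$ also have largest frequency $13$. However, any frequency
above $13-4=9$ must use both $4$ and $8$ with a plus sign. That leaves three
possibilities for the four integers $10,\dots,13$, and indeed $10$ is missing.

\section{Conclusion and Outlook}

Given formula \eqref{eq:sum}, the main theorem of \cite{HT} follows from
reordering a sum, positional notation, and the count \eqref{eq:count}. The count
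also applies to spectra that are not integral. In the setting of
Theorem~\ref{thm:equal}, at most $\beta^{r-1}$ frequencies lie above the
frequency $\max\Omega-z_r$, whatever the gaps are. If consecutive frequencies
are at most $\delta$ apart, it follows that $z_r\le\delta\beta^{r-1}$.

Like \cite{HT}, we do not determine the largest $K$ for several sub-generators
of dimension $k\ge8$. Their difference sets can fill each other's holes, and the
count alone does not control this.

\appendix

\section{Proof of the Formula for the Spectrum}\label{app:fourier}

\begin{proof}[Proof of Theorem~\ref{thm:fourier}]
By the spectral theorem,
$S_l(x)=\sum_{\lambda\in\sigma(H_l)}e^{-i\lambda x}P_{l,\lambda}$ with
projections $P_{l,\lambda}$ independent of $x$. Multiplying out gives
$U(x)|0\rangle=\sum_\Lambda e^{-i\Lambda x}v_\Lambda$ with constant vectors
$v_\Lambda$, where $\Lambda$ runs over $\sum_l\sigma(H_l)$. Hence
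\[
 f(x)=\sum_{\Lambda,\Lambda'}\langle v_{\Lambda'}|M|v_\Lambda\rangle\,
 e^{-i(\Lambda-\Lambda')x},
\]
which is the first claim.

Choose an eigenbasis of each $H_{r,l}$. For fixed $l$, the tensor products of
these vectors form a basis. The gate $S_l(x)$ multiplies a product with
eigenvalues $\lambda_{r,l}$ by $e^{-ix\sum_r\lambda_{r,l}}$ for every $x$, so
$\sigma(H_l)=\sum_r\sigma(H_{r,l})$. Thus $\Omega$ consists of the numbers
$\sum_{r,l}(\lambda_{r,l}-\mu_{r,l})$ with
$\lambda_{r,l},\mu_{r,l}\in\sigma(H_{r,l})$, which is \eqref{eq:sum}.
\end{proof}

\section{Maximality Proofs in Dimension 2}\label{app:two}

We begin with implication \eqref{eq:bachet}.

\begin{lemma}[Counting from the Top]\label{lem:count}
Let $R,L\in\N$, $\beta=2L+1$ and $T=(\beta^R-1)/2$. Let $0\le z_1\le\dots\le z_R$
be real numbers such that $\Omega:=\{\sum_j s_jz_j\mid s\in\Z_L^R\}$ equals
$\Z_T$. Then $z_r=\beta^{r-1}$ for all $r$.
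\end{lemma}

\begin{proof}
The largest element of $\Omega$ is $T=L\sum_jz_j$. Lowering the $r$-th digit by
one shows that $T-z_r\in\Omega=\Z_T$, so exactly $z_r$ elements of $\Omega$
exceed $T-z_r$. Each of them has $s_r=\dots=s_R=L$, since a digit $s_j<L$ with
$j\ge r$ lowers the sum by at least $z_j\ge z_r$. There are $\beta^{r-1}$
choices for the other digits, so $z_r\le\beta^{r-1}$. Now
\[
 T=L\sum_{r=1}^Rz_r\le L\sum_{r=1}^R\beta^{r-1}=T
\]
forces equality for every $r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
In \eqref{eq:sum}, qubit $r$ contributes $L$ copies of $\{-z_r,0,z_r\}$, so
$\Omega=\{\sum_rs_rz_r\mid s\in\Z_L^R\}$. Therefore
\[
 2K+1\le|\Omega|\le\beta^R=2T+1 .
\]
This gives both bounds and the first equivalence. In the second equivalence,
``$\Rightarrow$'' is Lemma~\ref{lem:count}, and ``$\Leftarrow$'' is
Lemma~\ref{lem:digits} with $a=L$.
\end{proof}

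\begin{proof}[Proof of Theorem~\ref{thm:free}]
By Theorem~\ref{thm:inv}, we may place all $RL$ sub-generators in one layer,
sorted by their gaps. Apply Theorem~\ref{thm:equal} to the shape $(RL,1)$, for
which $\beta=3$. For the last claim, note that $l-1+L(r-1)$ takes each of the
values $0,\dots,RL-1$ once.
\end{proof}

\section{Maximality Proofs in Arbitrary Dimension}\label{app:arb}

In the base-$\beta$ encoding of $H$, each exponent $0,\dots,m-1$ occurs once.
For this encoding, \eqref{eq:sum} therefore reads
\begin{equation}\label{eq:base}
 \Omega=\varphi_\beta(D^m),\qquad D:=\Delta\sigma(H).
\end{equation}

\subsection{Golomb Encodings}

\begin{proof}[Proof of Theorem~\ref{thm:golomb}]
Each of the $m$ summands in \eqref{eq:sum} has at most $k^2-k+1$ elements, so
$|\Omega|\le(k^2-k+1)^m$. For the given $H$ we have $D\subseteq\Z_\ell$, so
\eqref{eq:base} and Lemma~\ref{lem:digits} yield $|\Omega|=|D|^m$. This equals
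the upper bound exactly when $\sigma(H)$ is a Golomb ruler of order $k$. Such
integer rulers exist: in $\{1,2,4,\dots,2^{k-1}\}$, a positive difference
$2^i-2^j$ determines $i$ and $j$ through its binary expansion.
\end{proof}

\subsection{Turnpike Encodings}

For parts (a) and (b) we take from \cite[Appendix C]{HT} the idea of sliding a
part of the set, and apply it to a connected component.

\begin{proof}[Proof of Theorem~\ref{thm:turnpike}]
Let $\kappa\le\binom d2$ be the maximum of $K(S)$ over non-empty real sets with
at most $d$ elements, and let $S$ be any maximiser. Then $|S|=d$, since otherwise
we could add the point $\max S+\kappa+1$.

Join two points of $S$ if their distance lies in $\{1,\dots,\kappa\}$. Suppose
that this graph is disconnected. Translate one component so that one of its
points is at distance $\kappa+1$ from a point of another component. The new set
has at most $d$ elements, keeps the distances $1,\dots,\kappa$, and gains
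$\kappa+1$. This contradicts the choice of $\kappa$.

So the graph is connected. All differences in $S$ are then integers, and
consecutive points are at most $\kappa$ apart, because some edge spans the
interval between them. In particular, the real maximisers are precisely the
translates of the solutions of size $d$. This proves (a), and it proves (b)
because there $\Omega=\Delta\sigma(H)$.

For (c), put $a=K(\sigma(H))$. Then $\Z_a\subseteq D$, and the claim follows
from \eqref{eq:base} and Lemma~\ref{lem:digits}.
\end{proof}

\end{document}
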